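# Exactly Fair Model Rewards under Gaussian Information Gain: Easy with One Data Point per Party, NP-Hard with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Sim et al. (2020) reward parties who pool their data with models whose quality obeys four fairness conditions. Their scheme values data by information gain and is defined through all $2^n$ coalitions of the $n$ parties. We ask how much faster *any* fair scheme can be for Bayesian linear regression with a Gaussian prior and Gaussian noise.

With at most two data points per party, every scheme satisfying strict desirability is NP-hard to compute. With one point per party, the Shapley value is #P-hard to compute to high precision, yet another scheme is exactly fair, individually rational and stable in polynomial time. In general it takes time $\min\{2^k,9^d\}$ times a polynomial, where $d$ is the number of features and $k$ parties hold several points. The base 2 is optimal under the Strong Exponential Time Hypothesis, and exponential dependence on $d$ is necessary under the Exponential Time Hypothesis.

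For schemes that see only coalition values, we find a sharp threshold. With $2n$ queries, a party can be ranked above any party that it dominates by more than half of the total value. Every smaller constant fraction requires exponentially many queries when the dimension is unrestricted.

## 1. Introduction

Organizations that train a model together need a rule for sharing the benefit. Sim et al. (2020) pay each party with a model. They value data by its *information gain* (IG) on the model parameters and make each reward proportional to a power of the party's Shapley value. Their fairness conditions include *strict desirability*: a party that is never less useful than another, and sometimes more useful, must get a better model. These conditions and their variants underlie later reward schemes (Tay et al., 2022; Sim et al., 2023, 2026; Filter et al., 2025).

The guarantee is expensive, and Sim et al. (2020) already use sampling for ten parties. Zhou et al. (2023) observe that sampling breaks the fairness conditions and relax them. However, the conditions do not force the Shapley value, and Gaussian IG is a submodular log-determinant. A different scheme might exploit this structure and be both fast and exactly fair.

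*Can some efficient scheme meet the fairness conditions exactly?* Unless P = NP, none can once parties hold two data points each. Strict desirability alone is hard, without symmetry, feasibility or any link to the Shapley value.

Next, *does it help to recognize only large differences between parties?* For schemes that query coalition values, as sampling estimators do, it helps only when "large" means more than half of the value of all the data.

Finally, *when is exact fairness affordable?* It is affordable when there are few features, or when few parties hold more than one point.

Our contributions, all for Gaussian IG, are:

- NP-hardness and conditional exponential lower bounds for every fair scheme (Sec. 3.1);
- an unconditional query threshold at one half (Sec. 3.2); and
- an exactly fair scheme that matches the time lower bounds, and runs in polynomial time in a case where the Shapley value is #P-hard (Sec. 4).

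The closest hardness results we know concern voting games. Testing whether two players of a weighted voting game are symmetric is hard (Matsui & Matsui, 2000). Aziz (2008) deduces that the strict desirability ordering is hard to compute, and also treats intersections of such games. These games are not submodular in general. Moreover, in a weighted voting game, strict desirability alone is met by ranking the weights.

For determinants, Gillenwater (2014) and Ohsaka & Matsuoka (2021) prove that particular sums of products of principal minors are hard to compute, and the latter give algorithms parameterized by rank. Such results obstruct individual formulas, whereas ours cover all schemes. Mendoza-Smith (2025) proposes leverage scores as data values and studies the dummy, symmetry and efficiency axioms. We show that a suitable ridge leverage score yields the strict conditions too.

## 2. Problem Formulation

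An *instance* consists of parties $N=\{1,\dots,n\}$, a prior $\theta\sim\mathcal N(0,Q^{-1})$ on $\mathbb R^d$, and an input matrix $X_i$ for each party. Party $i$ observes $X_i\theta$ plus independent standard Gaussian noise. The IG of a coalition $C\subseteq N$ is

$$v_C=\tfrac12\log V_C,\qquad V_C=\det\Big(Q+\sum_{i\in C}X_i^\top X_i\Big)\Big/\det Q .$$

Gaussian process regression is included: take a maximal nonsingular principal submatrix of the kernel matrix as $Q$, and the corresponding columns as inputs.

We write $C+i$ for $C\cup\{i\}$ and $v_i$ for $v_{\{i\}}$. A *data point* is a row of some $X_i$. We view it as a linear form $a$ in $\theta$, so observing it adds $a^2$ to the precision form. Let $\Sigma_C$, $\mathrm{Var}_C$ and $\mathrm{Cov}_C$ refer to the posterior given the data of $C$. For $i\notin C$,

$$v_{C+i}-v_C=\tfrac12\log\det(I+X_i\Sigma_CX_i^\top).\tag{1}$$

Thus $v$ is monotone and submodular, and (1) is positive whenever $X_i\ne0$.

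A *scheme* maps each instance to reward values $(r_i)_{i\in N}$. We use the following conditions of Sim et al. (2020) for the grand coalition, with their labels.

- **R1–R4.** All parties have $0\le v_i\le r_i\le v_N$, and some party has $r_i=v_N$.
- **Stability** (their Definition 3). Every nonempty $C$ has a member $i$ with $r_i\ge v_C$.
- **F1 (Uselessness).** If $v_{C+i}=v_C$ for all $C$, then $r_i=0$.
- **F2 (Symmetry).** If $v_{C+i}=v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
- **F3 (Strict desirability).** If $v_{C+i}\ge v_{C+j}$ for all $C\subseteq N\setminus\{i,j\}$, strictly for some $C$, then $r_i>r_j$.
- **F4 (Strict monotonicity).** Let two instances have values $v,v'$ that agree on coalitions without $i$. If $v'\ge v$, $v'\ne v$ and $v'_N>r_i$, then $r'_i>r_i$.

A scheme is *fair* if it satisfies F1–F4. Our lower bounds use two weaker requirements.

**Definition 1 (Desirability with a margin).** Party $i$ *$\gamma$-dominates* $j$ if $v_{C+i}-v_{C+j}$ is nonnegative for all $C\subseteq N\setminus\{i,j\}$ and exceeds $\gamma v_N$ for some such $C$. A scheme satisfies **F3($\gamma$)** if $r_i>r_j$ whenever $i$ $\gamma$-dominates $j$.

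F3(0) is F3, and the condition weakens as $\gamma$ grows.

**Definition 2 (Subset condition).** A scheme satisfies the *subset condition* if $r_i<v_N$ whenever another party holds all of $i$'s points and a further nonzero point.

This follows from F3 and $r_j\le v_N$, and its premise is easy to check.

In statements about time, instances are rational and have bit length $L$. The *cost* of a scheme is the time needed to compute two of its rewards and decide whether the first is larger.

## 3. Lower Bounds for Every Reward Scheme

### 3.1. Schemes That Read the Data

The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables needs time $2^{\Omega(\nu)}$. Its strong form (SETH) implies that CNF-SAT has no algorithm running in time $(2-\varepsilon)^\nu$ times a polynomial (Impagliazzo & Paturi, 2001).

**Theorem 1.** *Consider instances with a standard Gaussian prior.*

*(a) Suppose a scheme satisfies F3($1/(5d)$) on instances with at most two points per party. Its cost on these instances is not $\mathrm{poly}(L)$ unless P = NP, and is not $2^{o(n+d)}\mathrm{poly}(L)$ under ETH.*

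*(b) The same holds if the scheme instead satisfies F4 and the subset condition.*

*(c) Allow any number of points per party. Under SETH, no scheme satisfying F3 has cost $(2-\varepsilon)^n\mathrm{poly}(L)$ for any $\varepsilon>0$.*

Appendix A gives the proof. It also covers randomization in (a): a scheme of polynomial cost that orders each such dominating pair correctly with probability $1/2+1/\mathrm{poly}(L)$ would give NP = RP.

The reduction rests on the fact that more data, although it always adds information, can cancel a correlation exactly.

**Example 1.** Let $\theta=(u,w)$ have prior precision form $u^2+w^2+(u-w)^2$. Parties 1 and 3 each hold the point $u+w$, and party 2 holds $u-w$. The prior correlates $u$ and $w$ positively, so $V_{\{1\}}=3>5/3=V_{\{2\}}$. Party 3's point changes the precision form to $3u^2+3w^2$. This erases party 1's advantage: $V_{\{1,3\}}=V_{\{2,3\}}=5$.

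We chain such cancellations so that two parameters are correlated only for coalitions that encode a satisfying assignment of a formula. We then build two parties from two formulas. If exactly one formula is satisfiable, its party dominates the other. A scheme satisfying F3 therefore tells us which branch to follow in a search for a satisfying assignment.

### 3.2. Schemes That Query Coalition Values

A *query scheme* knows $n$ and learns about the instance only by adaptively requesting exact values $v_C$. Its computation is unrestricted. Here instances may have real entries and any dimension.

**Theorem 2.**

*(a) A deterministic scheme with at most $2n$ queries satisfies R1–R4, stability, F1, F2 and F3($1/2$).*

*(b) Let $q\ge2$ be an integer, $n\ge11q^2+2$ and $\beta=\lfloor(n-2)/(11q^2)\rfloor$. For every randomized scheme making at most $T$ queries, there is an instance in which a party $i$ $(\frac12-\frac1q)$-dominates a party $j$, but*

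$$\Pr[r_i>r_j]\le\tfrac12+T\,2^{-\beta}.$$

Appendix B gives the proof. For each fixed $\gamma<1/2$, polynomially many queries thus do barely better than a coin toss on some $\gamma$-dominating pair.

The lower bound hides a set of low rank, an idea of Goemans et al. (2009) and Svitkina & Fleischer (2011). Gaussian IG approximates a multiple of rank when the noise is small, but an exact query could read the hidden set from the approximation error. We therefore cancel that error exactly with additional data.

## 4. A Reward Scheme Matching the Time Lower Bounds

### 4.1. Deciding the Rewards

Theorem 1 leaves open the case of one point per party. The Shapley value $\phi$ remains hard there.

**Proposition 1.** *With a standard Gaussian prior and one point per party, computing $\phi_i$ to within $2^{-b}$, with $b$ given in unary, is #P-hard under Turing reductions.*

Appendix C gives the proof. The rewards $r_i=(\phi_i/\max_j\phi_j)^\rho v_N$ of Sim et al. (2020) determine $\phi_i=v_Nr_i^{1/\rho}/\sum_jr_j^{1/\rho}$. Hence they are equally hard for each fixed rational $\rho\in(0,1]$.

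The way around this is that F1–F4 use the coalition values mainly through comparisons, which are unchanged if we replace $v$ by the determinants $V$. Let

$$F(x)=\sum_{C\subseteq N}V_C\prod_{j\in C}x_j\prod_{j\notin C}(1-x_j),\qquad x\in[0,1]^N,$$

be the multilinear extension of $V$ (Owen, 1972). Define

$$s_i=\partial_iF(\tfrac12,\dots,\tfrac12),\qquad 
x^i_j=\begin{cases}1&\text{if }s_j\le s_i,\\ s_i/s_j&\text{otherwise,}\end{cases}\qquad r_i=\tfrac12\log F(x^i).\tag{2}$$

The score $s_i$ is the Banzhaf value of the game $V$. Party $i$ gets full access to parties with scores at most its own, and partial access to the rest.

**Theorem 3.** *Scheme (2) is fair and stable and satisfies R1–R4 on all instances. On a rational instance in which $k$ parties hold more than one point, the numbers $e^{2r_i}$ are rational and can be computed exactly in time $\min\{2^k,9^d\}\,\mathrm{poly}(L)$.*

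Appendix D gives the proof. Since $k\le n$, Theorem 1(c) shows that the base 2 is optimal under SETH. Theorem 1(a) shows that $9^d$ cannot be replaced by $2^{o(d)}$ under ETH.

### 4.2. Realizing the Rewards

Adding noise of variance $1/\eta-1$ to an output multiplies that point's contribution to the precision by $\eta\in(0,1]$. The determinant is affine in $\eta$. To realize $r_i$, start with party $i$'s data and add the other points one at a time until the next would overshoot $r_i$. One linear equation then gives the weight of that point, where weight zero means omission. This variant of the noise injection of Sim et al. (2020) is exact and takes polynomial time.

When each party holds one point $a_i$, we have $F(x)=\det(Q+\sum_jx_ja_ja_j^\top)/\det Q$. The scores are then proportional to the ridge leverage scores

$$a_i^\top\Big(2Q+\sum_ja_ja_j^\top\Big)^{-1}a_i,$$

and party $i$ simply receives point $j$ with weight $x^i_j$.

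The factor 2 matters. With $Q$ in place of $2Q$, the score is an increasing function of the leave-one-out value $v_N-v_{N\setminus\{i\}}$. That value ties parties 1 and 2 in Example 1, violating F3. With $2Q$, their scores are $1/3$ and $1/4$, and their rewards are $\frac12\log\frac{25}3$ and $\frac12\log\frac{20}3$.

## 5. Discussion

Theorems 1 and 2 show that an efficient scheme for general data must give up exact fairness (in Theorem 1, unless P = NP). They are consistent with approximate fairness (Zhou et al., 2023) and fairness in expectation (Sim et al., 2026), because a large advantage on a few coalitions may barely change an average over all coalitions.

**Limitations.** The lower bounds are worst-case, and we report no experiments. The instances in Theorem 2(b) have at least exponential dimension, so that result says nothing about schemes that read the data. For those schemes we prove hardness at margin $1/(5d)$, and constant margins remain open. Scheme (2) need not be proportional to a power of the Shapley value, and we do not claim that it maximizes group welfare or that the base 9 is optimal.

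## 6. Conclusion

Under SETH, no scheme meeting the fairness conditions of Sim et al. (2020) on all Gaussian instances improves the base of their $2^n$ enumeration. NP-hardness begins at two points per party, and query schemes cannot efficiently honor any constant margin below one half. Exact fairness is nevertheless efficient with one point per party or with logarithmically many features.

## A. Proof of Theorem 1

Formulas are in CNF, with at least one clause and no empty clause. Let $|\psi|$ be the number of literal occurrences in $\psi$.

Our priors have the form $Q=G^\top G$ with $G$ rational. Replacing each $X_i$ by $X_iQ^{-1}G^\top$, and the prior by a standard Gaussian, preserves the Gram matrices $X_iQ^{-1}X_j^\top$. It therefore preserves all coalition values. The dimension becomes the number of rows of $G$. We apply this conversion at the end of each reduction.

### A.1. Detecting Satisfiability with a Covariance

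A *detector* for $\psi$ is an instance with two coordinates $u\ne w$ such that:

- $\mathrm{Cov}_C(u,w)\ge0$ for every coalition $C$; and
- this covariance is positive for some $C$ if and only if $\psi$ is satisfiable.

We use a standard fact.

**Lemma 1.** *Let $P$ be positive definite with nonpositive off-diagonal entries. Then $(P^{-1})_{uw}\ge0$, with strict inequality exactly when $u$ and $w$ are connected in the graph of negative entries of $P$.*

*Proof.* Take $c$ larger than every eigenvalue of $P$. The matrix $W=I-P/c$ has nonnegative entries and eigenvalues in $(0,1)$. Hence $P^{-1}=c^{-1}\sum_{\ell\ge0}W^\ell$, which gives both claims. ∎

**Lemma 2.** *Let each variable occur at most four times in $\psi$, and let $t\ge2$ be an integer. In time $\mathrm{poly}(|\psi|,\log t)$ one can build a detector with the following properties.*

1. *It has $O(|\psi|)$ parties and $D=O(|\psi|)$ coordinates, and neither number depends on $t$. Each party holds two points of squared norm at most $3t^2$.*
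2. *$Q=G^\top G\succeq I$, where $G$ is rational with $O(|\psi|)$ rows.*
3. *One party, the anchor, has $\mathrm{Var}_{\{\mathrm{anchor}\}}(u\pm w)\le2/t^2$.*
4. *If $\psi$ is satisfiable, some coalition $B$ has $\mathrm{Var}_B(u-w)\le2D/t^2$ and $\mathrm{Var}_B(u+w)\ge1/D$.*

*Proof.* We encode satisfiability as a path avoiding forbidden pairs, following Gabow et al. (1976), and enforce the pairs by cancellation.

*The graph.* Let $\psi$ have $m$ clauses. A *clash* is a pair of occurrences of complementary literals. There are $K=O(|\psi|)$ clashes. Start with vertices $z_0=u,z_1,\dots,z_{m+K}=w$.

For each occurrence $o$ in clause $c$, add a path from $z_{c-1}$ to $z_c$ whose interior vertices are new. It consists of one *fixed edge* and one edge $e(\kappa,o)$ for each clash $\kappa$ containing $o$.

For the $\kappa$-th clash, add the *clash edge* $z_{m+\kappa-1}z_{m+\kappa}$, and let $S_\kappa$ be the sum of its endpoints. For any edge $e$, let $\Delta_e$ be the difference of its endpoints.

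*The prior.* The coordinates are the vertices and one extra coordinate $y_\kappa$ per clash. Put

$$\omega=\frac{t^2(1+t^2)}{1+2t^2}\ge\frac{t^2}2>1 .$$

The prior precision form is

$$\|\theta\|^2+t^2\sum_{\text{fixed }e}\Delta_e^2+\omega\sum_{\text{clash edges }e}\Delta_e^2 .$$

Since $\omega=\big(t/(1+2t^2)\big)^2(1+3t^2+2t^4)$ is a sum of six rational squares, property 2 holds.

*The parties.* The anchor holds $tu$ and $tw$. Each clash $\kappa=\{o,o'\}$, ordered arbitrarily, has two parties:

- party $(\kappa,o)$ holds $t\Delta_{e(\kappa,o)}$ and $t(S_\kappa-y_\kappa)$;
- party $(\kappa,o')$ holds $t\Delta_{e(\kappa,o')}$ and $ty_\kappa$.

This gives property 1.

*The posterior.* Fix a coalition $C$. The marginal precision form $P_C$ of the vertices is obtained by minimizing the full form over the $y_\kappa$. This replaces the terms containing $y_\kappa$ by $\mu_\kappa S_\kappa^2$, where

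$$\mu_\kappa=\begin{cases}0&\text{if the first party of }\kappa\text{ is not in }C,\\ t^2/(1+t^2)&\text{if only the first is in }C,\\ \omega&\text{if both are in }C.\end{cases}$$

The entry of $P_C$ on the clash edge is $\mu_\kappa-\omega$. It is zero if both parties are present and negative otherwise. Fixed edges always have negative entries. The entry on $e(\kappa,o)$ is negative if $(\kappa,o)\in C$ and zero otherwise. All other off-diagonal entries vanish.

By Lemma 1, $\mathrm{Cov}_C(u,w)\ge0$. It is positive exactly when both of the following hold:

- no clash has both of its parties in $C$;
- every clause has an occurrence $o$ with all parties $(\kappa,o)$ in $C$.

Under these conditions no two of the chosen occurrences clash, so $\psi$ is satisfiable. Conversely, given a satisfying assignment, let $B$ consist of all $(\kappa,o)$ with $o$ true. Both conditions hold for $B$, so we have a detector.

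*The variances.* For a linear form $a$ in the vertices, $\mathrm{Var}_C(a)=\max_{z\ne0}a(z)^2/P_C(z)$. With the anchor present, $P_C\ge t^2(u^2+w^2)\ge t^2(u\pm w)^2/2$. This gives property 3.

For $B$, there is a path from $u$ to $w$ with at most $D$ edges, each contributing at least $t^2\Delta_e^2/2$ to $P_B$. Cauchy–Schwarz gives $P_B\ge t^2(u-w)^2/(2D)$. At the all-ones vector, every $\Delta_e$ vanishes. Since every $\mu_\kappa<1$, we get $P_B(\mathbf 1)\le(D-K)+4K\le4D$, while $(u+w)^2=4$. These two bounds give property 4. ∎

### A.2. Proof of Part (a)

Take detectors for two formulas $\psi_0,\psi_1$ on disjoint coordinates with independent priors. For $\lambda>0$, define

$$a_0=\lambda(u_0+w_0+u_1-w_1),\qquad a_1=\lambda(u_0-w_0+u_1+w_1).$$

The two blocks remain independent given any coalition $C$ of detector parties. Therefore

$$\mathrm{Var}_C(a_0)-\mathrm{Var}_C(a_1)=4\lambda^2\big(\mathrm{Cov}_C(u_0,w_0)-\mathrm{Cov}_C(u_1,w_1)\big).\tag{3}$$

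Add parties $p_0$ and $p_1$, holding $a_0$ and $a_1$ respectively. Suppose only $\psi_0$ is satisfiable. Then (3) is always nonnegative and sometimes positive, so $p_0$ 0-dominates $p_1$ by (1). The opposite case is symmetric.

*The margin.* Use the detectors of Lemma 2, with disjoint sets of parties. Let $n$ and $D$ now count all parties and coordinates, and set $\lambda=10(n+D)$ and $t=\lambda^2$. Let $B$ be the coalition of property 4 for $\psi_0$, together with the anchor for $\psi_1$. Then

$$\mathrm{Var}_B(a_0)\ge\lambda^2/D\ge10\lambda,\qquad \mathrm{Var}_B(a_1)\le(2D+2)/\lambda^2\le1 .$$

By (1), $v_{B+p_0}-v_{B+p_1}>\frac12\log\lambda$.

The squared norms of all points sum to at most $6nt^2$, and $Q\succeq I$. Hence

$$v_N\le\tfrac D2\log(1+6n\lambda^4)\le\tfrac{5D}2\log\lambda .$$

After conversion to a standard prior we have $d\ge D$, so $p_0$ $(1/(5d))$-dominates $p_1$.

*The search.* We finish with the self-reduction of Selman (1979). Let each variable of $\psi$ occur at most three times. For each variable $x$ in turn, form $\psi_0=\psi\wedge x$ and $\psi_1=\psi\wedge\neg x$, and run the scheme on the instance above. Replace $\psi$ by $\psi_0$ if $r_{p_0}>r_{p_1}$, and by $\psi_1$ otherwise. No variable ever occurs more than four times.

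If exactly one branch is satisfiable, it is chosen. If both are, either choice preserves satisfiability. So the added unit clauses form a satisfying assignment whenever one exists, and we check this assignment directly.

There are at most $|\psi|$ calls, each with $n+d=O(|\psi|)$ and $L=\mathrm{poly}(|\psi|)$. Any 3-CNF formula reduces, with linear growth, to a formula with at most three occurrences per variable (Tovey, 1984). Under ETH, 3-SAT has no $2^{o(|\psi|)}$-time algorithm (Impagliazzo et al., 2001). Both conclusions follow.

For a randomized scheme, take a majority over polynomially many runs at each step. The final check makes the error one-sided, giving NP = RP. ∎

### A.3. Proof of Part (b)

For $b\in\{0,1\}$, let instance $I_b$ consist of the same detector parties, a party $p$ holding $a_b$, and a party $p^*$ holding both $a_0$ and $a_1$. The two instances agree on coalitions without $p$.

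For a coalition $C$ of detector parties, put $\alpha_b=\mathrm{Var}_C(a_b)$ and $\chi=\mathrm{Cov}_C(a_0,a_1)$. Then

$$V^b_{C+p}=V_C(1+\alpha_b),\qquad V^b_{C+p+p^*}=V_C\big[(1+2\alpha_b)(1+\alpha_{1-b})-2\chi^2\big].$$

In both cases $V^0-V^1=V_C(\alpha_0-\alpha_1)$.

If only $\psi_0$ is satisfiable, (3) gives $v^0\ge v^1$ and $v^0\ne v^1$. The subset condition gives $r^1_p<v^1_N\le v^0_N$. So F4 applies and yields $r^0_p>r^1_p$. The opposite case is symmetric, and the search in A.2 works with this comparison. ∎

### A.4. Proof of Part (c)

We use a detector with one party per variable. Let $\psi$ have $m$ clauses, where clause $c$ has $\nu_c$ negative literals. Take coordinates $z_0=u,\dots,z_m=w$ and prior form

$$\|z\|^2+\sum_c\nu_c(z_c-z_{c-1})^2 .$$

Party $x$ holds $z_c-z_{c-1}$ for each occurrence of $x$ in clause $c$, and $z_c+z_{c-1}$ for each occurrence of $\neg x$ in clause $c$.

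Read a coalition as the set of true variables. Its precision matrix is tridiagonal, and entry $(c-1,c)$ is minus the number of true literals in clause $c$. By Lemma 1, this is a detector.

Combine the detectors for $\psi_0$ and $\psi_1$ on disjoint coordinates, letting party $x$ hold its points from both. The posterior still factorizes, so (3) holds with $\lambda=1$. The search in A.2 now decides any CNF formula on $\nu$ variables with $\nu$ calls. Each call has polynomial length and $n=\nu+2$ parties. A cost of $(2-\varepsilon)^n\mathrm{poly}(L)$ would therefore contradict SETH. ∎

## B. Proof of Theorem 2

### B.1. Upper Bound

Let $C_i=\{j:v_j\le v_i\}$ and $r_i=v_{C_i}$. This is the stability bound R6 of Sim et al. (2020), with singleton values in place of Shapley values. It needs at most $2n$ queries.

Any coalition $C$ is contained in $C_i$ for its member $i$ of largest singleton value. This gives stability and R1–R4. Symmetric parties have the same $C_i$, giving F2. If $i$ is useless, all members of $C_i$ have zero inputs, giving F1.

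Suppose $i$ $\frac12$-dominates $j$. Taking $C=\emptyset$ shows $v_i\ge v_j$. For every $B\subseteq N\setminus\{i,j\}$, submodularity and monotonicity give

$$v_{B+i}-v_{B+j}\le\min\{v_i,\ v_N-v_j\}.$$

If $v_i=v_j$, the right side is at most $v_N/2$, a contradiction. Thus $v_i>v_j$, so $X_i\ne0$ and $C_j\subseteq C_i\setminus\{i\}$. By (1), $r_i>r_j$. ∎

### B.2. Realizing Rank Functions Exactly

A *rank function* has the form $f(C)=\operatorname{rank}\sum_{i\in C}X_i^\top X_i$ for real matrices $X_i$.

**Lemma 3.** *For any finite family of rank functions on $N$, there is a function $g$, depending only on $|C|$, such that $\lambda f+g$ is the IG of an instance for every $f$ in the family and every $\lambda\ge0$.*

*Proof.* Let $\mathcal G\subseteq\mathbb R^{2^n-1}$ be the set of IG functions, indexed by nonempty coalitions. It is closed under addition, by using independent blocks of parameters.

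First we find a symmetric interior point of $\mathcal G$. For each nonempty $S\subseteq N$, take a standard Gaussian parameter that each member of $S$ observes with input $e^{\tau_S}$. The resulting IG is

$$\Psi(\tau)_C=\tfrac12\sum_S\log\big(1+e^{2\tau_S}|C\cap S|\big).$$

As all $\tau_S\to\infty$, the Jacobian tends to the matrix with entries $\mathbf 1[C\cap S\ne\emptyset]$. This matrix is invertible. Indeed, let $c$ be in its kernel. Subtracting row $C$ from row $N$ gives $\sum_{S\subseteq N\setminus C}c_S=0$, and row $N$ itself gives the case $C=\emptyset$. Induction on $|S|$ then gives $c=0$.

Take all $\tau_S$ equal and large. By the inverse function theorem, $\mathcal G$ contains a ball of some radius $\delta>0$ around $g_0=\Psi(\tau)$. This $g_0$ depends only on $|C|$.

Now scale the matrices representing $f$ by $e^\lambda$ and use a standard prior. The IG is

$$h_\lambda(C)=\lambda f(C)+\tfrac12\sum_\mu\log(e^{-2\lambda}+\mu),$$

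where $\mu$ runs over the nonzero eigenvalues of $\sum_{i\in C}X_i^\top X_i$. So the error $E_\lambda=\lambda f-h_\lambda$ is bounded uniformly over $\lambda\ge0$ and the finite family. Choose an integer $M$ with $\|E_\lambda\|<M\delta$ throughout. Then

$$\lambda f+Mg_0=h_\lambda+M\,(g_0+E_\lambda/M)$$

is a sum of $M+1$ members of $\mathcal G$. Take $g=Mg_0$. ∎

### B.3. Lower Bound

Let $H=N\setminus\{1,2\}$ and $m=q\beta\le|H|$. Give $m$ vectors to each of parties 1 and 2, and one vector to each party in $H$. Let $\ell(C)$ count the vectors of $C$. Generic vectors in $\mathbb R^{2m}$ have rank function

$$f(C)=\min\{2m,\ \ell(C)\}.$$

For $j\in\{1,2\}$ and an $m$-element set $R\subseteq H$, instead choose the vectors of $R+j$ generically within a subspace of dimension $m+\beta$. The rank function becomes

$$f^{R,j}(C)=\min\{2m,\ \ell(C),\ m+\beta+\ell(C\setminus(R+j))\}.$$

The last term can be smaller than both others only if

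$$j\in C,\qquad |C\cap R|>\beta,\qquad |C\cap H|<2m.\tag{4}$$

By Lemma 3, $v=\lambda f+g$ and all $v^{R,j}=\lambda f^{R,j}+g$ are IG functions, with the same $g$.

*Domination.* Let $\{i,j\}=\{1,2\}$. For $C\subseteq H$,

$$f^{R,j}(C+i)=f(C+i)=f(C+j)\ge f^{R,j}(C+j).$$

At $C=R$ the difference is $m-\beta$. The function $g$ cancels in these differences. As $\lambda\to\infty$, the ratio of the difference at $R$ to $v^{R,j}_N$ tends to $(m-\beta)/(2m)=\frac12-\frac1{2q}$. Fix $\lambda$ so large that $i$ $(\frac12-\frac1q)$-dominates $j$ in every $v^{R,j}$.

*Indistinguishability.* Choose $R$ uniformly at random. By (4), a fixed query has different answers under $v$ and $v^{R,j}$ with probability at most

$$\binom{2m}{\beta}\Big(\frac m{n-2}\Big)^\beta\le\Big(\frac{2eq^2\beta}{n-2}\Big)^\beta\le\Big(\frac{2e}{11}\Big)^\beta\le2^{-\beta}.$$

On $v$, the events $r_1>r_2$ and $r_2>r_1$ are disjoint. Choose $i,j$ so that $\Pr[r_i>r_j]\le1/2$ on $v$.

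For fixed random bits, the queries made on $v$ do not depend on $R$. With probability at least $1-T2^{-\beta}$, they all receive the same answers on $v^{R,j}$, and the two runs coincide. Averaging over the bits shows that some $R$ has $\Pr[r_i>r_j]\le\frac12+T2^{-\beta}$ on $v^{R,j}$. ∎

## C. Proof of Proposition 1

Let $A$ be the adjacency matrix of a simple graph on $p$ vertices, where $p$ is an odd prime. Let $h$ be its number of Hamiltonian cycles. We first recover $h\bmod p$.

Each vertex is a party. Its point has entry $\tau$ in one coordinate for each incident edge and in enough private coordinates to make $p$ nonzero entries. The Gram matrix is $\tau^2(pI+A)$. With $c=1+p\tau^2$, $\delta=\tau^2/c$ and $A_C$ the principal submatrix on $C$,

$$2v_C=|C|\log c+\sum_{\ell\ge1}\frac{(-1)^{\ell+1}\delta^\ell}{\ell}\operatorname{tr}(A_C^\ell).$$

A closed walk $W$ is counted in the trace exactly when its vertex set $U(W)$ lies in $C$. The Shapley value of this indicator game gives $1/|U(W)|$ to each member of $U(W)$ and zero to the others. Hence

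$$2\phi_1-\log c=\sum_{\ell\ge1}(-1)^{\ell+1}\alpha_\ell\delta^\ell,\qquad \alpha_\ell=\frac1\ell\sum_W\frac1{|U(W)|},$$

where $W$ ranges over closed walks of length $\ell$ that visit vertex 1.

We have $0\le\alpha_\ell\le p^\ell$. For $\ell\le p$, the number $\alpha_\ell$ is a multiple of $1/M$, where $M=(p!)^2$. Take $\tau=1/(8Mp^{p+1})$, so that $\delta\le\tau$. For each $\ell\le p$, the terms after the $\ell$-th total at most $2p^{\ell+1}\delta^{\ell+1}\le\delta^\ell/(4M)$ in absolute value. Knowing the series to within $\delta^p/(8M)$ therefore determines $\alpha_1,\dots,\alpha_p$ by successive rounding. This needs polynomially many bits.

Because $p$ is prime and there are no loops, every rotation class of closed walks of length $p$ has size $p$. Thus $\alpha_p=\sum_{m\le p}N_m/m$, where $N_m$ counts the classes that visit vertex 1 and have $m$ distinct vertices. Since $N_p=2h$,

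$$p!\,\alpha_p\equiv2(p-1)!\,h\pmod p,$$

which determines $h\bmod p$.

Counting Hamiltonian paths in a graph is #P-complete (Dyer et al., 1998). Given a graph on $\nu\ge2$ vertices and a prime $p\ge\nu+3$, add a path on $p-\nu$ new vertices and join both of its ends to every old vertex. Then $h$ is twice the original number of Hamiltonian paths, whatever $p$ is, and $h\le\nu!$. The first $\nu$ such primes have polynomial size, and their product exceeds $\nu!$. The Chinese remainder theorem recovers $h$. ∎

## D. Proof of Theorem 3

### D.1. Incentives

The derivative $\partial_jF$ is an average of the differences $V_{C+j}-V_C$. By (1), there are two cases. If $X_j\neq0$, then $s_j>0$ and $F$ is strictly increasing in $x_j$. If $X_j=0$, then $s_j=0$ and $F$ does not depend on $x_j$.

- **Stability and R1–R4.** Monotonicity gives $1\le F(x^i)\le V_N$. If $i$ has the largest score in $C$, then $x^i\ge\mathbf 1_C$, so $r_i\ge v_C$. The cases $C=\{i\}$ and $C=N$ give the remaining claims.

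- **F1.** A useless party has $s_i=0$. Then $x^i_j=0$ whenever $s_j>0$, so $F(x^i)=F(0)=1$.

- **F2 and F3.** We have
$$s_i-s_j=2^{2-n}\sum_{C\subseteq N\setminus\{i,j\}}(V_{C+i}-V_{C+j}).$$
Symmetric parties thus have $x^i=x^j$. Under the premise of F3, $s_i>s_j\ge0$. Then $x^i\ge x^j$ and $x^i_i=1>x^j_i$, so $r_i>r_j$.

- **F4.** We adapt the party monotonicity argument of Sim et al. (2020). The differences $V'_C-V_C$ are nonnegative, vanish when $i\notin C$, and are not all zero. Hence
$$\delta:=s'_i-s_i=2^{1-n}\sum_C(V'_C-V_C)>0 .$$
Each $s'_j-s_j$ is a signed sum of the same terms, so it is at most $\delta$. Let $x$ and $x'$ be party $i$'s vectors in the two instances. If $s_j\le s_i$, then $x'_j=x_j=1$. Otherwise,
$$x'_j\ge\frac{s_i+\delta}{s_j+\delta}>\frac{s_i}{s_j}=x_j .$$
If the second case occurs for some $j$, then $F'(x')\ge F(x')>F(x)$. If it never occurs, then $r'_i=v'_N$, which exceeds $r_i$ by the premise of F4.

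### D.2. Running Time

The scheme needs $3n$ evaluations of $F$: two for each score and one for each reward. All are at rational points of polynomial bit length. Write

$$F(x)\det Q=\mathbb E\det\Big(Q+\sum_j\xi_jX_j^\top X_j\Big),$$

where the $\xi_j$ are independent Bernoulli variables with means $x_j$. We evaluate this in either of two ways.

*In time $2^k\mathrm{poly}(L)$.* The determinant is affine in $\xi_j$ when party $j$ holds at most one point. For these parties, replace $\xi_j$ by $x_j$. Enumerate the $2^k$ outcomes of the remaining variables, computing one determinant for each.

*In time $9^d\mathrm{poly}(L)$.* Let $M_j=Q+\sum_{l\le j}\xi_lX_l^\top X_l$, and maintain the expectations of all minors of $M_j$. For equal-sized index sets $I,J$, the Laplace expansion gives

$$\det(M+A)_{I,J}=\sum_{\substack{I'\subseteq I,\ J'\subseteq J\\|I'|=|J'|}}\pm\det M_{I',J'}\,\det A_{I\setminus I',\,J\setminus J'},$$

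with signs that depend only on the index sets. Apply this with the independent matrices $M=M_{j-1}$ and $A=\xi_jX_j^\top X_j$, and take expectations. Each of the $n$ updates has at most $3^d\cdot3^d$ terms in total.

In both methods, the summands have a common denominator of polynomial bit length and magnitude at most $2^{\mathrm{poly}(L)}$. Each arithmetic step therefore takes polynomial time. ∎
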